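# Effective Missing Rates: Fundamental Limits of Group-Blind Fairness with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $A$ population groups lose each of $d$ features at different rates. We ask what single missing rate, shared by all groups, would lower the fairness Pareto frontier by the same amount. For a classifier that is told the group, the answer is the largest rate. We show that a group-blind classifier satisfying equalized odds can fare much worse, even when the rates are arbitrarily close, and we find its effective missing rate in closed form. For example, when $d$ is large and $A=d/10$, distinct rates near 10% are as harmful as a common rate of 27%. Our bounds are non-asymptotic and match to within $O(\sqrt d\,A^{-1/6})$ features. The lower bound on accuracy holds for every data distribution and comes from one data-independent pre-processing step. The upper bound holds for every distribution whose complete features are independent of the group given the label. We also determine the order of the worst-case excess rate when equalized odds is only required approximately.

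## 1 Introduction

Records reach a classifier with entries missing, and some population groups lose more entries than others. Wang et al. (2023) take this as their main example of *aleatoric discrimination*, meaning unfairness that comes from the data distribution and that no learner can remove. They measure it by the fairness Pareto frontier, $\mathsf{FairFront}$, the highest accuracy compatible with given fairness constraints. In their experiments, each feature is erased independently with a probability that depends on the group. The frontier falls as one group's rate grows.

That experiment changes both the amount of missing data and how unequally it is distributed. To separate the two effects, we ask:

> *When groups lose features at different rates, what single rate, shared by all groups, would be equally harmful?*

A classifier that knows the group can delete entries until every group has the largest rate. A group-blind classifier cannot do this directly. One might still expect the same answer, since the fraction of blanks in a long record estimates its rate accurately.

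Under equalized odds this expectation fails. Suppose there are $d$ features and about $\tau d$ groups, with distinct rates close to $p$. We prove that the effective missing rate is

$$
p_{\rm eff}(p,\tau)=
\begin{cases}
\Big(\sqrt{p(1-\tau/2)}+\sqrt{(1-p)\tau/2}\Big)^2, & 0\le\tau\le 2\min\{p,1-p\},\\[4pt]
1-(1-2p)_+(1-\tau), & 2\min\{p,1-p\}\le\tau\le 1.
\end{cases}
\tag{1}
$$

The cause is that a classifier's error rates are linear in the law of the missing pattern. If they agree across the real groups, they also agree for every *virtual group* whose law is an affine combination of the real laws. The weights can be negative, so a virtual group can miss far more features than any real one. We locate the worst virtual group. We then show that it is the only obstruction, by giving a group-blind garbling that brings all groups exactly to a common level just below it.

Formula (1) concerns exact equalized odds. With tolerance $\alpha$ and fixed $p$, we show that the worst-case excess over $p$ has order $\sqrt{\min\{A,\log(1/\alpha),d\}/d}$.

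### Related Work

Wang et al. (2023) characterize the frontier of a given distribution by a convex program, using the comparison of experiments of Blackwell (1953). Their study of missing values is empirical. Jeong et al. (2022) and Feng et al. (2023) analyze the harm done by imputation. In particular, Theorem 1 of Feng et al. shows that imputation can lower the frontier when the missing pattern predicts the label. We quantify the loss that remains when nothing is imputed, even if the pattern is independent of the label.

Accuracy under equalized odds is limited by the group that is hardest to classify (Hardt et al., 2016; Zhong and Tandon, 2024). In our model this principle only shows that the effective rate is at least the largest rate. Blindness is known to carry a further cost (Lipton et al., 2018). The closest example we know is due to van Rooyen (2026): with one binary feature and two groups, group-targeted noise leaves only trivial equalized-odds rules. To our knowledge, the dependence on the numbers of features and groups has not been studied. Appendix C credits the mathematical tools that we use.

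## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$ and $q=1-p$. At missing rate $u$, the number of observed features has law
$$b_u(k)=\binom dk(1-u)^ku^{d-k},\qquad k=0,\dots,d.$$

### Group Fair Classification

The complete data consist of features $X=(X_1,\dots,X_d)$, a label $Y\in[C]$ and a group $S\in[A]$. Every pair $(s,y)$ has positive probability. A randomized classifier with output $\hat Y$ induces a transition matrix $P_{\hat Y|S,Y}$, and $\mathcal C$ denotes the set of achievable matrices.

The violations $\mathsf{SP}$, $\mathsf{EO}$ and $\mathsf{OAE}$ are the largest differences between two groups in, respectively,
$$\Pr(\hat Y=\hat y\mid S=s),\qquad \Pr(\hat Y=\hat y\mid S=s,Y=y),\qquad \Pr(\hat Y=Y\mid S=s).$$
Following Wang et al. (2023), $\mathsf{FairFront}(\boldsymbol\alpha)$ is the highest accuracy subject to bounds $\boldsymbol\alpha=(\alpha_{\rm SP},\alpha_{\rm EO},\alpha_{\rm OAE})$ on these violations. A scalar argument $\alpha$ means that only $\mathsf{EO}\le\alpha$ is imposed. Uniform random guessing has all three violations equal to zero, and we denote its matrix by $\mathbf U$.

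We call the complete data *neutral* if $X$ is independent of $S$ given $Y$. On such data every classifier satisfies equalized odds, so any cost of that constraint is due to missing values.

### Missing Values as Experiments

The classifier sees a random set $O\subseteq[d]$ and the entries $X_O$. It is not given $S$. We compare two experiments.

* **Disparate rates.** Given $(S,X,Y)$, each feature is missing independently with probability $p_S$, where $\mathbf p=(p_1,\dots,p_A)\in(0,1)^A$. We write $\mathcal C_{\mathbf p}$ and $\mathsf{FairFront}_{\mathbf p}$.
* **The same $k$ for everyone.** The set $O$ is a uniform $k$-subset, independent of $(S,X,Y)$. We write $\mathcal C^{[k]}$ and $\mathsf{FairFront}^{[k]}$, and $\mathsf{Acc}^{[k]}$ for the Bayes accuracy. A real $k$ is rounded down and clipped to $[0,d]$.

The sequence $\mathsf{Acc}^{[k]}$ is nondecreasing. The Bayes accuracy at a common missing rate $u$ is $\mathsf{Acc}_u=\sum_k b_u(k)\mathsf{Acc}^{[k]}$, with $u$ clipped to $[0,1]$.

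**Remark 1.** If the data are neutral and the classifier *is* given $S$, the best accuracy under exact equalized odds is $\mathsf{Acc}_{\max_s p_s}$. Extra deletions achieve this value. It cannot be exceeded, because the common confusion matrix must be achievable in the worst group.

## 3 The Effective Missing Rate

We first define the critical number of features. We then bound the frontier from both sides, and finally allow a positive tolerance. All proofs are in Appendices A and B.

**Definition 1.** For $2\le A\le d$ and $p\in(0,1)$, let $\tau=(A-1)/d$ and
$$k^*(p)=d\,\big(1-p_{\rm eff}(p,\tau)\big),\qquad W=\sqrt d\,(A-1)^{-1/6}.$$

Suppose we want to give everyone exactly $k$ features. Records with fewer than $k$ observed entries must be set aside, and this happens more often in some groups than in others. Algorithm 1 compensates by also setting aside a few longer records. It uses the list of rates, but neither the data distribution nor any individual's group.

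> **Algorithm 1: Equalize missing patterns.**
>
> **Input:** rates $\mathbf p$, an integer $k$, and a classifier $h$ for records with $k$ observed features.
>
> **Solve a linear program:** maximize $\rho$ over $w\in[0,1]^{\{0,\dots,d\}}$ subject to
> $$w(j)=0\ \ (j<k),\qquad \textstyle\sum_j w(j)\,b_{p_s}(j)=\rho\ \ (s\in[A]).$$
> **Predict:** with probability $w(|O|)$, keep a uniform $k$-subset of $O$ and apply $h$. Otherwise output a uniform label.

**Theorem 1.** *Let $2\le A\le d$, and suppose that $p_s\le p$ for all $s$. For $x\ge0$, put $k=k^*(p)-(1+x)W$, rounded and clipped as above. Then Algorithm 1 has value $\rho\ge1-3e^{-x}$. For every data distribution,*
$$\rho\,\mathcal C^{[k]}+(1-\rho)\mathbf U\subseteq\mathcal C_{\mathbf p},$$
*and therefore, for every $\boldsymbol\alpha$,*
$$\mathsf{FairFront}_{\mathbf p}(\boldsymbol\alpha)\ \ge\ \mathsf{FairFront}^{[k]}(\boldsymbol\alpha)-3e^{-x}.$$

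The converse applies to each neutral distribution and each list of distinct rates. It needs no lower bound on the gaps between the rates.

**Theorem 2.** *Let the data be neutral, and let the rates be distinct with $p_s\ge p$ for all $s$. If $2\le A\le d$, then for every $x>0$,*
$$\mathsf{FairFront}_{\mathbf p}(0)\ \le\ \mathsf{Acc}^{[k^*(p)+xW]}+\frac{17}{x}.$$
*If $A>d$, then $\mathsf{FairFront}_{\mathbf p}(0)=\max_y\Pr(Y=y)$.*

Together the two theorems answer our question.

**Corollary 1.** *Let $d\to\infty$ with $A\ge2$ and $A/d\to\tau\in[0,1)$. Suppose the rates are distinct and $\max_s|p_s-p|\to0$, where $p\in(0,1)$. For every $\eta>0$, uniformly over neutral distributions,*
$$\mathsf{Acc}_{p_{\rm eff}(p,\tau)+\eta}-o(1)\ \le\ \mathsf{FairFront}_{\mathbf p}(0)\ \le\ \mathsf{Acc}_{p_{\rm eff}(p,\tau)-\eta}+o(1).$$

**Remark 2.** No other rate has this property. Let $Y$ be uniform, and let the features be shares of $Y$ in the threshold scheme of Shamir (1979). Then $\mathsf{Acc}^{[k]}$ jumps from $1/C$ to $1$ at any chosen $k\in[d]$.

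**Remark 3.** The first branch of (1) is an addition of angles:
$$\arcsin\sqrt{p_{\rm eff}}=\arcsin\sqrt p+\arcsin\sqrt{\tau/2}.$$
For $1\ll A\ll d$, blindness thus costs about $\sqrt{2pqAd}$ features. On the second branch, with $p<1/2$, each additional group lowers $k^*$ by exactly $1-2p$.

A positive tolerance $\alpha$ acts like a cap of order $\log(1/\alpha)$ on the number of groups.

**Theorem 3.** *Let the data be neutral, and let $p,\alpha\in(0,1)$.*

*(a) For any number of groups with rates at most $p$,*
$$\mathsf{FairFront}_{\mathbf p}(\alpha)\ \ge\ \mathsf{Acc}^{[qd-\sqrt{(d/2)\log(1/\alpha)}]}-\alpha.$$

*(b) Let $\nu$ be an integer with $1\le\nu\le\min\{A-1,\ \log_{16}(1/\alpha),\ pqd\}$, and let $\Delta=\frac1{12}\sqrt{pq\nu/d}$. If the rates include $p-i\Delta/\nu$ for $i=0,\dots,\nu$, then*
$$\mathsf{FairFront}_{\mathbf p}(\alpha)\ \le\ \mathsf{Acc}_{p+\Delta}+2^{1-\nu}.$$

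Formula (1) gives $p_{\rm eff}-p\le2\sqrt\tau$. Hence, for fixed $p$, Theorem 3 and Theorem 1 (with $x=\sqrt A$) show that the worst-case excess rate has order
$$\sqrt{\min\{A,\log(1/\alpha),d\}/d},$$
up to errors in accuracy that vanish as the minimum grows.

## 4 Numerical Examples

### 4.1 Size of the Effect

Table 1 evaluates (1) at the three missing rates used by Wang et al. (2023).

| Actual rate $p$ | $\tau=0.01$ | $\tau=0.1$ | $\tau=0.5$ | $\tau=0.9$ |
|---|---|---|---|---|
| 10% | 14.6% | 27.1% | 60.0% | 92.0% |
| 50% | 57.1% | 71.8% | 93.3% | 99.7% |
| 70% | 76.3% | 88.0% | 99.7% | 100% |

*Table 1: Limiting effective missing rates with $\tau$ groups per feature.*

For instance, take $d/10$ groups with distinct rates between 10% and 11%, and the data of Remark 2 with threshold $0.8d$. Under exact equalized odds, the best accuracy tends to $1$ if the group is given and to $1/C$ if it is not.

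### 4.2 The Added Risk of Imputation

Algorithm 1 needs to count the blanks. After mode imputation no guarantee like Theorem 1 is possible, even for two groups.

**Proposition 1.** *Fix $0<p_1<p_2<1$ and $\varepsilon>0$. For all large $d$, there is a neutral distribution with binary features and labels such that $\mathsf{FairFront}_{\mathbf p}(0)\ge1-\varepsilon$, while every classifier of the mode-imputed data has accuracy at most $1/2+\varepsilon$. The missing pattern in this example is independent of $(X,Y)$.*

A frontier computed after imputation can therefore attribute to the data a loss that was caused by pre-processing.

## 5 Final Remarks

For a group-blind classifier, the harm from missing values depends on the number of distinct missing rates as well as on their size. Under exact equalized odds, formula (1) describes this dependence, and Algorithm 1 attains it. The extra cost disappears if the classifier is given the group. It becomes small if a fixed tolerance is allowed and the features are numerous. Appendix D describes what remains open.

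## Appendix A: Technical Background

Fix $p\in(0,1)$ and $2\le A\le d$, and put
$$n=A-1,\quad m=d-n,\quad \beta=m/d=1-\tau,\quad \gamma=q-p,\quad k^*=k^*(p),\quad \kappa=k^*/d.$$
Expanding (1) gives
$$
2\kappa=\begin{cases}1+\beta\gamma-\sqrt{(1-\beta^2)(1-\gamma^2)},&\beta\ge|\gamma|,\\ 2\beta\gamma_+,&\beta\le|\gamma|.\end{cases}\tag{2}
$$
In the first case $\kappa=\big(\sqrt{q(1-\tau/2)}-\sqrt{p\tau/2}\big)^2$, and the square root in (2) is at least $1-\beta^2$. So $0\le\kappa\le\beta$ in both cases.

For a multiset $\Theta$ of $A$ positive numbers, let $V_\Theta$ be the real span of the functions
$$k\mapsto\binom dk k^i\theta^k\quad\text{on }\{0,\dots,d\},$$
where $\theta\in\Theta$ and $0\le i<$ the multiplicity of $\theta$. We use two cases.

* If $\Theta=\{(1-p_s)/p_s\}_{s\in[A]}$, then $V_\Theta$ contains every $b_{p_s}$. These laws span it when the rates are distinct.
* If $\Theta$ consists of $A$ copies of $q/p$, the space is $V_p:=\{f\,b_p: f\text{ a polynomial},\ \deg f\le n\}$.

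The first lemma lets us pass between these cases.

**Lemma 1.** *The space $V_\Theta$ has dimension $A$, and no nonzero member has $A$ zeros. For each $Z\subset\{0,\dots,d\}$ of size $n$, there is thus a nonzero $F_{Z,\Theta}\in V_\Theta$, unique up to scaling, whose zero set is $Z$. For $k<j$ outside $Z$, the ratio $F_{Z,\Theta}(j)/F_{Z,\Theta}(k)$ has sign $(-1)^{|Z\cap(k,j)|}$, and its absolute value is increasing in each element of $\Theta$.*

*Proof.* We use Descartes' rule of signs. A nonzero real polynomial with $t$ terms has at most $t-1$ positive zeros, counted with multiplicity. If it has $t-1$, its coefficients alternate in sign.

A polynomial $P(z)=\sum_{i=0}^d c_iz^i$ vanishes on $\Theta$, with multiplicities, if and only if
$$\sum_i c_iF(i)\Big/\binom di=0\quad\text{for all }F\in V_\Theta.\tag{3}$$
No nonzero such $P$ has at most $A$ terms. Hence evaluation at any $A$ points maps $V_\Theta$ onto $\mathbb R^A$. Since $\dim V_\Theta\le A$, this map is an isomorphism, which proves the claims about dimension and zeros.

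By counting dimensions, some nonzero $P$ with exponents in $Z\cup\{k,j\}$ vanishes on $\Theta$. Its $A+1$ coefficients are nonzero and alternate. Normalize it so that $c_k=1$. Then (3) gives
$$\frac{F_{Z,\Theta}(j)}{F_{Z,\Theta}(k)}=-\frac{\binom dj}{\binom dk\,c_j},$$
which has the stated sign.

Now raise one element $\theta$ of $\Theta$ to $\tilde\theta$, and let $\tilde P$ be the new normalized polynomial. It has the same coefficient signs as $P$. Let $\sigma$ be the sign of the leading coefficient, and let $\Pi$ be the monic polynomial whose roots are the other $A-1$ elements. By Descartes' rule,
$$P=\sigma\,\Pi\cdot(z-\theta)\,Q,\qquad \tilde P=\sigma\,\Pi\cdot(z-\tilde\theta)\,\tilde Q,$$
with $Q,\tilde Q>0$ on $(0,\infty)$. Thus $P-\tilde P=\sigma\Pi T$ for a polynomial $T$ with $T(\tilde\theta)>0$.

The difference has no $z^k$ term, so it has at most $A$ terms, and $\Pi$ already supplies $A-1$ positive zeros. It therefore has exactly $A$ alternating terms, and $T>0$ on $(0,\infty)$. In particular, its leading coefficient has sign $\sigma$. Reading the signs downward from the top exponent shows that $c_j-\tilde c_j$ has the sign of $c_j$. Since $\tilde c_j$ also has this sign, $|\tilde c_j|<|c_j|$. ∎

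The next lemma is the source of formula (1).

**Lemma 2.** *There is $r\in(0,e^{-1/W}]$ such that every $F\in V_p$ satisfies*
$$\Big|\sum_kF(k)r^k\Big|\le r^{\,k^*-W/8}\,\|F\|_1.$$

*Proof.* For $F=fb_p$, the generating function is
$$\hat F(z):=\sum_kF(k)z^k=f(z\partial_z)(p+qz)^d.$$
It has degree at most $d$ and is divisible by $(p+qz)^m$.

*Choice of parameters.* Define
$$\omega=\max\Big\{1,\sqrt{\tfrac{1-\gamma^2}{1-\beta^2}}\Big\},\qquad a=\omega-1,\qquad c=\gamma+\sqrt{\gamma^2+\omega^2-1}.$$
Then $a(a+2)=c(c-2\gamma)=\omega^2-1$. Since $1-\beta^2\ge\tau$, we also have $a\ge0$ and $0\le c\le a+2\le2/\sqrt\tau$. We claim that
$$\beta c=a+2\kappa.\tag{4}$$
If $\beta\le|\gamma|$, then $a=0$ and $c=2\gamma_+$. If $\beta\ge|\gamma|$, then $c=\gamma+\beta\omega$, so $\beta c-a=1+\beta\gamma-(1-\beta^2)\omega$. In both cases (4) follows from (2).

*Maximum principle.* Let $M_u(\zeta)=(1-u\zeta)/(1+u\zeta)$ and $z(\zeta)=M_{a+2}(\zeta)/M_a(\zeta)$. With $D=(1+(a+2)\zeta)(1-a\zeta)$, we have
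$$z(\zeta)=\frac{1-2\zeta-(\omega^2-1)\zeta^2}{D},\qquad p+qz(\zeta)=\frac{(1-c\zeta)(1+(c-2\gamma)\zeta)}{D}.$$
Hence $\hat F(z(\zeta))=(1-c\zeta)^mQ(\zeta)/D^d$ for some polynomial $Q$. The rational function
$$\Psi(\zeta)=\hat F(z(\zeta))\,\frac{M_a(\zeta)^d}{M_c(\zeta)^m}=\frac{Q(\zeta)(1+c\zeta)^m}{(1+(a+2)\zeta)^d(1+a\zeta)^d}$$
has no pole with $\operatorname{Re}\zeta\ge0$. On the imaginary axis every $M_u$ has modulus one, so $|\Psi|\le\|F\|_1$ there. This also excludes a pole at infinity. By the maximum principle, $|\Psi|\le\|F\|_1$ on the right half-plane.

*Evaluation.* Take $\zeta=1/(4W)$ and $r=z(\zeta)$. Since $\zeta\le\sqrt\tau/4$, we have $(a+2)\zeta\le1/2$. On $[0,a+2]$, the function $\psi(u)=-\log M_u(\zeta)$ satisfies
$$\psi(0)=0,\qquad \psi'\ge2\zeta,\qquad 0\le\psi''(u)=\frac{4u\zeta^3}{(1-u^2\zeta^2)^2}\le\frac{16\zeta^3}{\sqrt\tau}.$$
In particular, $L:=\log(1/r)=\psi(a+2)-\psi(a)\ge4\zeta=1/W$.

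On an interval of length $2$, the function $\psi$ lies at most $\frac12\max\psi''$ below its chord. By convexity and (4),
$$\beta\psi(c)\ \ge\ \psi(a+2\kappa)\ \ge\ \psi(a)+\kappa L-\frac{8\zeta^3}{\sqrt\tau}\ \ge\ \psi(a)+\Big(\kappa-\frac{2\zeta^2}{\sqrt\tau}\Big)L.$$
Finally $2d\zeta^2/\sqrt\tau=W/8$, so
$$|\hat F(r)|\le e^{d\psi(a)-m\psi(c)}\|F\|_1\le r^{k^*-W/8}\|F\|_1.\qquad∎$$

We deduce that no member of $V_\Theta$, even a signed one, has much of its mass far below $k^*$.

**Lemma 3.** *Suppose every element of $\Theta$ is at least $q/p$. Let $x\ge0$, $k_1=k^*-W$ and $k_0=k_1-xW$. Then every $F\in V_\Theta$ satisfies*
$$\sum_{k<k_0}|F(k)|\ \le\ 3e^{-x}\sum_{k\ge k_1}|F(k)|.\tag{5}$$

*Proof.* Since $k^*\le m$, at least $A$ points of $\{0,\dots,d\}$ lie in $[k_1,d]$. By Lemma 1, $R(F)=\sum_{k\ge k_1}|F(k)|$ is a norm on $V_\Theta$. The left side of (5) is convex, so it suffices to treat extreme points $F$ of the unit ball of $R$.

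Such an $F$ has $n$ zeros in $[k_1,d]$. Otherwise the members of $V_\Theta$ vanishing at those zeros would form a space of dimension at least two. That space would contain $G\ne0$ with $\sum_{k\ge k_1}\operatorname{sign}(F(k))G(k)=0$. Then $R(F\pm\epsilon G)=1$ for small $\epsilon$, contradicting extremality.

So $F=F_{Z,\Theta}$ with $Z\subset[k_1,d]$. Lower every element of $\Theta$ to $q/p$, keeping $Z$ fixed. By Lemma 1, this can only increase $|F(k)/F(j)|$ for $k<k_1\le j$ with $j\notin Z$. It can therefore only increase the ratio of the two sums in (5). We may thus assume that $F\in V_p$.

By Lemma 1 again, $F$ has constant sign below $k_1$. Take $r$ from Lemma 2 and put $H=\sum_{k<k_1}|F(k)|r^{k-k_1}$. Then $\|F\|_1\le H+R(F)$, and
$$H-R(F)\le r^{-k_1}|\hat F(r)|\le r^{7W/8}\|F\|_1\le\tfrac12\big(H+R(F)\big).$$
Hence $H\le3R(F)$. The left side of (5) is at most $r^{xW}H\le3e^{-x}R(F)$. ∎

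The last lemma constructs a virtual group near $k^*$.

**Lemma 4.** *The space $V_p$ contains a probability vector with mean at most $k^*+13W$.*

*Proof.* Let $t=n/2$ if $\beta\ge|\gamma|$, and $t=m\min\{p,q\}/|\gamma|$ otherwise. In the second case $m+t=m\max\{p,q\}/|\gamma|$. In both cases $0<t\le n/2$ and
$$k^*=q(m+t)+pt-B,\qquad B:=2\sqrt{pq\,t(m+t)}.$$
We have $B\le\sqrt{td}$ in the first case and $B\le2t$ in the second. Since $n^{1/3}\le W$, it follows that
$$t^{1/3}\le W,\qquad Bt^{-2/3}\le2W.\tag{6}$$

Put $j=\lfloor t\rfloor$ and $N=m+2j\le d$. Let $b$ be the binomial law with $N$ trials and success probability $q$. It is a constant multiple of $b_p(k)\prod_{i=N+1}^d(i-k)$. Since $2j+d-N=n$, we have $g^2b\in V_p$ whenever $\deg g\le j$.

The orthonormal polynomials for $b$ are the normalized Krawtchouk polynomials. They satisfy (Koekoek et al., 2010, §9.11)
$$k\varphi_i=e_{i+1}\varphi_{i+1}+\big(q(N-i)+pi\big)\varphi_i+e_i\varphi_{i-1},\qquad e_i=\sqrt{pq\,i(N-i+1)}.$$
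Let $\ell=\lceil t^{1/3}\rceil\le j+1$. Let $(u_i)_{i=1}^\ell$ be the positive unit vector proportional to $\sin\frac{\pi i}{\ell+1}$, so that $\sum_{i<\ell} u_iu_{i+1}=\cos\frac\pi{\ell+1}$. Set
$$g=\sum_{i=1}^\ell(-1)^iu_i\,\varphi_{j-\ell+i}.$$
Then $g^2b$ is a probability vector in $V_p$, and its mean is the quadratic form of the recurrence.

For $j-\ell+1\le i\le j$, the diagonal coefficient is at most $q(m+t)+pt+\ell-1$. For $j-\ell+2\le i\le j$, we have $i\ge t-\ell+1\ge0$ and $N-i+1\ge m+t$, so $2e_i\ge B\big(1-\frac{\ell-1}t\big)$. The mean is therefore at most
$$
\begin{aligned}
k^*+B+\ell-1-B\Big(1-\frac{\ell-1}t\Big)\cos\frac\pi{\ell+1}
&\le k^*+\ell-1+B\Big(\frac{\ell-1}t+\frac{\pi^2}{2(\ell+1)^2}\Big)\\
&\le k^*+t^{1/3}+6Bt^{-2/3}.
\end{aligned}
$$
Now apply (6). ∎

## Appendix B: Omitted Proofs

Throughout, $\Theta=\{(1-p_s)/p_s\}_{s\in[A]}$.

### B.1 Proof of Theorem 1

Let $\delta=3e^{-x}$, and take $k_0,k_1$ as in Lemma 3. We first show that $\rho\ge1-\delta$. Since $w=0$ is feasible, we may assume $\delta\le1$.

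By Lemma 3, the functional $F\mapsto\sum_{j<k_0}F(j)$ on $V_\Theta$ has norm at most $\delta$ with respect to the $\ell^1$ norm on $\{j\ge k_1\}$. By the Hahn–Banach theorem, there is a vector $v$ supported on $\{j\ge k_1\}$, with $\|v\|_\infty\le\delta$, such that
$$\sum_{j<k_0}F(j)=\sum_jv(j)F(j)\qquad\text{for all }F\in V_\Theta.$$
Define
$$w(j)=\frac{\mathbb 1\{j\ge k_0\}+v(j)}{1+\delta}.$$
Then $w$ takes values in $[0,1]$ and vanishes below $k_0$. Taking $F=b_{p_s}$ gives $\sum_jw(j)b_{p_s}(j)=1/(1+\delta)$ for every $s$. Hence $\rho\ge1-\delta$.

Given $(S,X,Y)$, Algorithm 1 applies $h$ with probability $\rho$. By symmetry among the coordinates, the retained set is then a uniform $k$-subset. So if $h$ has matrix $\mathbf P\in\mathcal C^{[k]}$, the algorithm has matrix $\rho\mathbf P+(1-\rho)\mathbf U$. Each of the three violations is multiplied by $\rho$, and the accuracy falls by at most $1-\rho$. ∎

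### B.2 Proof of Theorem 2

Fix a classifier. Let $a_y(k)$ be the probability that it outputs $y$ when $Y=y$ and it is shown an independent uniform $k$-subset of the features. Put $a(k)=\sum_y\Pr(Y=y)a_y(k)$, so that $0\le a(k)\le\mathsf{Acc}^{[k]}$. By neutrality,
$$\Pr(\hat Y=y\mid S=s,Y=y)=\sum_kb_{p_s}(k)a_y(k).$$
The probability $\Pr(\hat Y=y\mid Y=y)$ is a weighted average of these numbers over $s$. Hence $\mathsf{EO}\le\alpha$ implies
$$\Big|\Pr(\hat Y=Y)-\sum_kb_{p_s}(k)a(k)\Big|\le\alpha\qquad\text{for all }s.\tag{7}$$
Since the rates are distinct, any probability vector $F\in V_\Theta$ equals $\sum_s\lambda_sb_{p_s}$, and summing over $k$ gives $\sum_s\lambda_s=1$. For $\alpha=0$, (7) therefore yields
$$\Pr(\hat Y=Y)=\sum_kF(k)a(k)\le\sum_kF(k)\,\mathsf{Acc}^{[k]}.\tag{8}$$

If $A>d$, the $b_{p_s}$ span $\mathbb R^{d+1}$, by the Vandermonde determinant. Taking $F$ to be the point mass at $0$ bounds the accuracy by $\max_y\Pr(Y=y)$. A constant classifier attains this value.

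Let $A\le d$, and let $K$ have the law given by Lemma 4. Lemma 3, applied to $V_p$, gives $\Pr(K<k^*-(1+u)W)\le3e^{-u}$ for $u\ge0$. Integrating, $\mathbb E(k^*-K)_+\le4W$. Hence $\mathbb E(K-k^*)_+\le17W$, and Markov's inequality gives
$$\Pr(K>k^*+xW)\le17/x.\tag{9}$$

The probability vectors in $V_p$ form a polytope in an affine space of dimension $n$. The tail probability is linear, so some vertex $F_0$ also satisfies (9). A vertex has $n$ zeros; call this set $Z$.

By the sign statement in Lemma 1, $F=F_{Z,\Theta}$ can be scaled to be a probability vector. Every element of $\Theta$ is at most $q/p$, so the same lemma shows that $F/F_0$ is nonincreasing outside $Z$. Thus $F$ is stochastically smaller than $F_0$ and satisfies (9). Substituting $F$ into (8) completes the proof. ∎

### B.3 Proof of Corollary 1

For neutral data, $\mathsf{FairFront}^{[k]}(0)=\mathsf{Acc}^{[k]}$. Apply Theorem 1 at $\max_sp_s$ and Theorem 2 at $\min_sp_s$, both with $x=d^{1/4}$. Since $W\le\sqrt d$ and (1) is continuous, both feature counts equal $(1-p_{\rm eff}(p,\tau))d+o(d)$. The claim follows from the monotonicity of $\mathsf{Acc}^{[k]}$ and the law of large numbers for $b_u$. ∎

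### B.4 Proof of Theorem 3

(a) Let $k$ be the stated number of features. If $|O|\ge k$, apply the Bayes classifier to a uniform $k$-subset of $O$. Otherwise guess uniformly. By Hoeffding's inequality, guessing occurs in group $s$ with probability $\epsilon_s\le\alpha$.

By neutrality, each group's confusion matrix is a mixture of the same two matrices, with weights $1-\epsilon_s$ and $\epsilon_s$. Thus $\mathsf{EO}\le\alpha$, and the accuracy is at least $\mathsf{Acc}^{[k]}-\alpha$.

(b) Fix a classifier with $\mathsf{EO}\le\alpha$. With $a(k)$ as in B.2, consider the polynomial $G(u)=\sum_kb_u(k)a(k)$. We extrapolate it from the nodes $u_i=p-i\Delta/\nu$ to the point $p+\Delta$. The Lagrange weights satisfy $\sum_i\lambda_i=1$ and
$$\sum_i|\lambda_i|=\sum_{i=0}^\nu\prod_{j\ne i}\frac{\nu+j}{|i-j|}\le\binom{2\nu}\nu\sum_{i=0}^\nu\binom\nu i\le8^\nu.$$
The remainder has absolute value at most $(2\Delta)^{\nu+1}|G^{(\nu+1)}(u)|/(\nu+1)!$ for some $u$ with $|u-p|\le\Delta$. Since $\Delta\le pq/12$, we have $u(1-u)\ge pq/2$.

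For complex $\zeta$ with $|\zeta|=6\Delta$, the Cauchy–Schwarz inequality gives
$$|G(u+\zeta)|^2\le\sum_k\frac{|b_{u+\zeta}(k)|^2}{b_u(k)}=\Big(1+\frac{|\zeta|^2}{u(1-u)}\Big)^d\le e^{\nu/2}.$$
By Cauchy's estimate, the remainder is at most $e^{\nu/4}3^{-\nu-1}\le2^{-\nu}$ in absolute value. Using (7) at the nodes,
$$\Pr(\hat Y=Y)\le G(p+\Delta)+2^{-\nu}+8^\nu\alpha\le\mathsf{Acc}_{p+\Delta}+2^{1-\nu}.\qquad∎$$

### B.5 Proof of Proposition 1

Let $\xi=(1-p_2)/(1-p_1)<1$, and fix an integer $M\ge1/(4\varepsilon)$. Take $S$ uniform on $\{1,2\}$ and, independently, $J$ uniform on $[2M]$. Let $Y$ be the parity of $J$. Given $(S,J)$, let the features be independent Bernoulli variables with mean $\xi^J/2$.

These data are neutral. The sample mean identifies $J$ in the limit, so $\mathsf{Acc}^{[k]}\to1$ as $k\to\infty$. Theorem 1 then gives $\mathsf{FairFront}_{\mathbf p}(0)\to1$ as $d\to\infty$.

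Every feature has mode $0$. Given $(S,J)$, the imputed features are independent Bernoulli variables with mean $(1-p_1)\xi^{J+S-1}/2$. Their law depends only on $T=J+S-1$. Given $T$, the label is a fair coin unless $T\in\{1,2M+1\}$, an event of probability $1/(2M)$. So no classifier of the imputed data has accuracy above $1/2+1/(4M)$. ∎

## Appendix C: More on Related Work

The weights in Algorithm 1 form a *similar test* for a finite binomial family. The case $A>d$ of Theorem 2 is the classical completeness argument for such tests (Lehmann and Scheffé, 1950). The new content of Theorems 1 and 2 lies in the range $A\le d$, where the family is incomplete.

When the rates merge, the constraints become moment conditions of the kind studied for limited independence (Benjamini et al., 2012). The first branch of $k^*$ is the familiar asymptotic position of the smallest Krawtchouk zero, here at degree about $A/2$ (McEliece et al., 1977; Levenshtein, 1995). Lemma 4 uses the standard test-vector method for tridiagonal matrices (see Barg and Nogin, 2006). The second branch matches the lower end of the range in which the coefficients of a power of a Blaschke factor concentrate (Szehr and Zarouf, 2020).

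The monotonicity in Lemma 1 is a form of the monotonicity of ratios of Schur polynomials (Khare and Tao, 2021). Our direct proof follows the style of comparison arguments for Descartes systems (Borwein and Erdélyi, 1995). Lemma 2 adapts the maximum-principle method for polynomials with a prescribed zero (Lachance et al., 1979). Linear programming duality and complex analysis have also been combined for erasures in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), where the rate is common and the goal is estimation.

## Appendix D: More on Future Work

For positive tolerance we have determined only the order of the excess rate, and its sharp constant is open. For distinct rates spread over a wide interval, Theorems 1 and 2 place the threshold between $k^*(\max_sp_s)$ and $k^*(\min_sp_s)$. Its exact position should depend on how the rates are distributed.

Our model, like the experiments of Wang et al. (2023), gives all features the same rate within a group. Theorem 1 needs some assumption of this kind. Suppose the data are neutral, only the first feature is non-constant, and only its rate differs between two groups. The confusion matrix is affine in that rate, so exact equalized odds forces it to equal its value at rate one, for any $d$. It would be useful to know which intermediate forms of missingness still allow a group-blind equalizer.
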